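# Tight Data-driven Reachability in Polynomial Time using Boundary Christoffel Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The reach set of a dynamical system can be approximated from a sample of states, and conformal prediction guarantees that few reachable states are missed. It gives no control over the unreachable states that are included. In high dimension these can dominate, because a reach set typically fills an exponentially small part of its bounding box and no unreachable state is ever observed.

We show that both errors can be controlled in polynomial time. Suppose that the reach set is a sublevel set of an unknown polynomial of degree $d$ in $n$ variables, sampled uniformly. We recover it up to an $\epsilon$ fraction of its own volume, with sample size and running time polynomial in $\binom{n+d}{d}$, $1/\epsilon$ and a condition number. For every polynomial, the condition number is nearly linear in $n$ outside a small set of levels. Neither convexity nor connectedness is needed. The method extends to a class of unknown densities and to analytic dynamics, and it tolerates an inverse polynomial fraction of outliers.

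Under a standard cryptographic assumption, we also show that the polynomial dependence on the condition number, the inverse polynomial outlier fraction and the restriction to a single inequality are all necessary.

## 1. Introduction

Reach sets are used to verify safety properties and to construct invariants of dynamical systems; see Althoff et al. (2021). When no tractable model is available, they are estimated from observed or simulated states. Devonport et al. (2021) used sublevel sets of the empirical Christoffel polynomial for this purpose. Tebjou et al. (2023) calibrated the threshold by conformal prediction, which gives a coverage guarantee independent of the dimension.

A useful approximation must also be tight, since a bounding box already has perfect coverage. Tebjou et al. assess tightness experimentally, by sampling a box and counting false positives against the true reach set. This requires the ground truth, and in dimension $n$ it can require exponentially many test points. We ask whether tightness can be guaranteed at polynomial cost when the reach set has the form that these methods are designed for, namely a polynomial sublevel set.

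**Related Work.** Support estimation with Christoffel functions was developed by Lasserre and Pauwels (2019). For smooth sets, Vu et al. (2022) bound the error after $M$ samples by $M^{-1/(n+2)+o(1)}$, so their guarantee needs exponentially many samples. Some restriction on the set is unavoidable, because even convex bodies require $e^{\Omega(n)}$ samples (Kur et al., 2019). For sublevel sets of fixed degree, a minimum-volume set containing the sample is statistically efficient (Scott and Nowak, 2006), but no polynomial-time algorithm for it is known. Gao et al. (2025) give a polynomial-time method for arbitrary distributions, whose volume is within a factor $\exp(n^{1/2+o(1)})$ of the best ball.

In learning theory, Kontonis et al. (2019) and Lee et al. (2024) learn sets from positive examples when the sets have non-negligible Gaussian measure. Exponentially small sets were studied by De et al. (2015) and Canonne et al. (2020), with the aim of *generating* new points. For a Gaussian background, the latter give an algorithm in degree two and a cryptographic hardness result in degree four. Reachability asks us to *recognize* the points of the set. We show that this can be done efficiently in every fixed degree.

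Our starting point is due to Lasserre and Putinar (2015). By Stokes' formula, a polynomial that vanishes on the boundary lies in the kernel of a matrix of moments. Bréhard et al. (2019) use such relations to recover an unknown density as well. Both works assume exact moments. The stability results of Diakonikolas and Kane (2019) and Putinar (2020) concern absolute errors, which say little about an exponentially small set. We also borrow the idea of regularizing a singular matrix in a Christoffel polynomial from Marx et al. (2021).

**Contributions.** Our results are as follows.

- We introduce a *boundary Christoffel polynomial*. Combined with the classical even–odd rule, it recovers the reach set in relative volume from approximate moments (Theorem 5). No spectral gap is assumed.
- We obtain a conformal predictor with distribution-free coverage and, for algebraic reach sets, a bound on the volume of false positives (Theorem 6). To our knowledge, this is the first guarantee of this kind with cost polynomial in the dimension for general sublevel sets of degree above two.
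- For analytic dynamics, we prove convergence that is exponential in the degree, and a statistical rate whose exponent does not depend on the dimension (Theorem 7).
- We prove conditional lower bounds for three natural strengthenings of Theorem 6 (Theorem 9).

**Structure of the paper.** Section 2 describes the model and the boundary Christoffel polynomial. Section 3 turns this polynomial into a reach set approximation and proves its guarantees. Section 4 establishes the limits of what can be computed efficiently.

## 2. Data-driven Reach Set Approximation with Boundary Christoffel Functions

Let $f$ be a transition function, $I$ an initial set and $S=f(I)$ the reach set. We observe states drawn from a probability measure $\mu$ on $S$. Coordinates are scaled so that $S$ lies in the box $B=[-1,1]^n$.

### 2.1 Preliminaries

We write $x=(t,y)$ with $t=x_1$. A prime denotes the derivative in $t$, and a *line* is a segment $[-1,1]\times\{y\}$.

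Let $\mathcal P_k$ be the space of polynomials of degree at most $k$, of dimension $s(k)=\binom{n+k}{n}$. We fix $d\ge1$ and put $s=s(d)$, so that $d<s$ and $s(jd)\le s^j$. Polynomials carry the $L^2$ norm $\|\cdot\|$ of the uniform probability measure on $B$. We identify them with their coefficient vectors in the orthonormal Legendre basis, and let $\mathbf v_d(x)$ list the basis polynomials of degree at most $d$.

The basis polynomial with multi-index $\alpha$ is bounded on $B$ by $\prod_i\sqrt{2\alpha_i+1}\le s(|\alpha|)$. By Cauchy–Schwarz and Markov's inequality, every $q\in\mathcal P_k$ therefore satisfies

$$\sup_B|q|\le s(k)^{3/2}\|q\|,\qquad \sup_B|\partial_iq|\le k^2\sup_B|q|. \tag{1}$$

The letter $C$ denotes absolute constants. Given $\kappa\ge1$, we write $a\lesssim b$ for $a\le(\kappa s)^Cb$.

### 2.2 Algebraic Reach Sets

**Definition 1.** The measure $\mu$ is *$(d,\kappa)$-algebraic* if it is the restriction of a measure $\nu=p\,dx$ on $B$, with $p>0$, to a set
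$$S=\{x\in B: g(x)\le0\},\qquad g\in\mathcal P_d,\quad \sup_B|g|\le1,$$
and the following conditions hold.

- **(A1)** $g\ge1/\kappa$ on the two faces $t=\pm1$.
- **(A2)** $\nu\{|g|\le\tau\}\le\kappa\tau$ for $0<\tau\le1/\kappa$.
- **(A3)** On each line, $p$ is continuously differentiable and $\max p\le\kappa\min p$. The function $\ell=p'/p$ satisfies $|\ell|\le\kappa$ and $g\ell\in\mathcal P_d$.

Neither $g$ nor $p$ is known to the algorithm. The main case is uniform sampling, where (A3) holds trivially and
$$\nu(A)=\operatorname{vol}(A)/\operatorname{vol}(S).$$
Condition (A3) also admits densities that are exponentials of polynomials, at the price of a larger $d$ and $\kappa$.

Condition (A2) says that a small change of level causes a small relative change of measure. It holds for every polynomial, outside a small set of levels.

**Proposition 2.** *Let $G\in\mathcal P_d$ satisfy $\sup_B|G|\le1$. Let $a$ be its minimum on $B$ and $b$ its minimum on the faces $t=\pm1$. Fix $\beta\in(0,1)$. For all $u\in(a,b)$ outside a set of length at most $\beta$, the uniform measure on $\{x\in B:G(x)\le u\}$ is $(d,\kappa)$-algebraic with*
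$$\kappa=\frac{96n}{\beta}\log\frac{8nd^2}{\beta}.$$

**Proof.** We may assume $a<b$, so that the level sets of $G$ have volume zero. By (1), the set $\{G\le a+\beta/4\}$ contains a cube of side $\beta/(4nd^2)$. Hence the nondecreasing function
$$\Phi(u)=\log\operatorname{vol}\{x\in B:G(x)\le\max(u,a+\beta/4)\}$$
has total increase at most $V=n\log(8nd^2/\beta)$.

Put $\lambda=12V/\beta$. By the Hardy–Littlewood maximal inequality, outside a set of $u$ of length at most $3V/\lambda=\beta/4$ we have
$$\Phi(u+\tau)-\Phi(u-\tau)\le2\lambda\tau\quad\text{for all }\tau>0.$$
Discard also the levels $u\le a+\beta/2$ and $u\ge b-\beta/4$. For the remaining levels and $\tau\le1/(2\lambda)\le\beta/4$,
$$\operatorname{vol}\{|G-u|\le\tau\}\le(e^{2\lambda\tau}-1)e^{\Phi(u)}\le4\lambda\tau\operatorname{vol}\{G\le u\}.$$
Thus $g=(G-u)/2$ satisfies (A1) and (A2) with $\kappa=8\lambda$. ∎

The proposition covers sets with holes and sets with exponentially many components. In the following example, the condition number is explicit.

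**Example 1 (Duffing network).** Consider coupled oscillators with positions $q$, velocities $v$, a cubic force $F$ and a forcing term $u_k$, discretized as
$$v^+=\theta v+h\,(F(q)+u_k),\qquad q^+=q+hv^+,\qquad \theta\ne0.$$
This map has a cubic inverse and a constant Jacobian determinant. Let $f$ be the map after $T$ steps, and let the initial state be uniform on $I=\{|x|\le r_0\}$. Then $\mu$ is uniform on $\{G\le0\}$, where $G=|f^{-1}|^2/r_0^2-1$.

Suppose that $f(\sqrt2I)$ lies in the interior of $B$, and put $A=\sup_B|G|$. We have $\nu\{G\le\tau\}=(1+\tau)^{n/2}$ for $|\tau|\le1$. It follows that $\mu$ is $(2\cdot3^T,\,2nA)$-algebraic, with $g=G/A$.

### 2.3 Boundary Christoffel Functions

For $h,c\in\mathcal P_d$ and $q\in\mathcal P_{2d}$, define
$$R(h,c;q)=\int\big[(hq)'+cq\big]\,d\mu .$$
This expression is bilinear in $(h,c)$ and $q$. It is represented by an $s(2d)\times2s$ matrix $\mathbf R$, which we call the *Stokes matrix*. Its entries depend only on the moments of $\mu$ up to degree $3d$.

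At a root of $g$ on a line, put $\chi=1$ if $g$ changes sign from negative to positive, $\chi=-1$ for the opposite change, and $\chi=0$ otherwise. Then $\chi g'=|g'|$ at every root.

**Lemma 3.** *If $\mu$ is $(d,\kappa)$-algebraic, then*
$$R(h,c;q)=\int\sum_{t:\,g(t,y)=0}\chi\,hq\,p\;dy+\int(c-h\ell)\,q\,d\mu. \tag{2}$$
*In particular, $(g,g\ell)$ lies in the kernel of $\mathbf R$.*

**Proof.** By (A1), $S$ meets each line in finitely many intervals and points, all in the interior of the line. Integrate $(hq)'p$ by parts on each interval, and then integrate over $y$. ∎

With exact moments, one can look for $g$ in this kernel. With approximate moments this is unsafe. If $S$ is the ball of radius $1/2$ and $d=3$, the kernel also contains $(h,0)$ for $h=(|x|^2-\frac14)(x_2+\frac14)$. This polynomial is negative on all but an exponentially small fraction of $S$, yet $\{h\le0\}$ is exponentially larger than $S$. A tiny cubic perturbation of the ball leaves $h$ almost in the kernel.

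We therefore use all approximate solutions at once. Recall that the Christoffel polynomial is $\max\{h(x)^2:\int h^2d\mu\le1\}$. We keep this formula and change the quadratic form. Given an estimate $\widehat{\mathbf R}$ of $\mathbf R$ and a resolution $\omega\in(0,1)$, put $\zeta=\omega^{13}$. The *boundary Christoffel polynomial* is

$$\begin{aligned}Q(x)&=\max\Big\{h(x)^2:\ \|h\|^2+\|c\|^2+\zeta^{-2}\|\widehat{\mathbf R}(h,c)\|^2\le1\Big\}\\ &=\begin{pmatrix}\mathbf v_d(x)\\0\end{pmatrix}^{\!\top}\big(\mathbf I+\zeta^{-2}\widehat{\mathbf R}^\top\widehat{\mathbf R}\big)^{-1}\begin{pmatrix}\mathbf v_d(x)\\0\end{pmatrix}.\end{aligned}\tag{3}$$

It is a strictly positive sum of squares of degree at most $2d$. To describe it on the boundary, define a measure $\sigma$ on $\{g=0\}$ by
$$\int\phi\,d\sigma=\int\sum_{t:\,g(t,y)=0}\phi\,|g'|\,p\;dy .$$

**Lemma 4.** *Suppose that $\mu$ is $(d,\kappa)$-algebraic and that $\|\widehat{\mathbf R}-\mathbf R\|\le\zeta$ in operator norm. Then*
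$$g(x)^2\le4\kappa^2Q(x)\quad\text{for every }x, \tag{4}$$
$$\int Q\,d\sigma\lesssim\omega^6 .\tag{5}$$

**Proof.** Since $\mathbf R(g,g\ell)=0$, the quadratic form in (3) takes a value at most $2(\|g\|^2+\|g\ell\|^2)\le4\kappa^2$ at $(g,g\ell)$. This gives (4).

For (5), write $Q=\sum_{j=1}^{2s}h_j^2$, where the pairs $(h_j,c_j)$ are orthonormal for that quadratic form. It suffices to bound $\int h^2d\sigma$ for one such pair $(h,c)$. We have $\|h\|,\|c\|\le1$ and $\|\mathbf R(h,c)\|\le2\zeta$, so
$$|R(h,c;q)|\le2\zeta\sup_B|q|\qquad\text{for all }q\in\mathcal P_{2d}. \tag{6}$$
Put $u=c-h\ell$. By (1), the functions $|h|$, $|u|$ and $|g'|$ are all $\lesssim1$ on $B$.

First take $q=-gu=h\cdot(g\ell)-gc$. This belongs to $\mathcal P_{2d}$ and vanishes at the roots of $g$. Since $g\le0$ on $S$, equations (2) and (6) give $\int|g|u^2d\mu\lesssim\zeta$. By (A2),
$$\int\frac{d\mu}{|g|+\zeta}\le\int_0^{1/\zeta}\mu\{|g|\le1/a\}\,da\le\kappa\Big(1+\log\frac1\zeta\Big).$$
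The Cauchy–Schwarz inequality now yields
$$\int|u|\,d\mu\le\Big(\int(|g|+\zeta)u^2d\mu\Big)^{1/2}\Big(\int\frac{d\mu}{|g|+\zeta}\Big)^{1/2}\lesssim\sqrt{\zeta\Big(1+\log\frac1\zeta\Big)}\lesssim\omega^6 .$$

Next take $q=hg'$. The boundary term in (2) becomes $\int h^2d\sigma$. Hence
$$\int h^2d\sigma=R(h,c;hg')-\int u\,hg'\,d\mu\lesssim\zeta+\omega^6\lesssim\omega^6. \qquad ∎$$

The two bounds play different roles. By (5), $Q$ is small on most of the boundary. By (4), it is never small where $|g|$ is large, even in parts of the box that are far from all data.

## 3. Tight Reach Set Approximation with Conformal Prediction

The polynomial $Q$ locates the boundary but does not tell us which side is reachable. We decide this by counting crossings along a line. Call $(t,y)\in B$ a *mark* if
$$Q(t,y)\le\omega^4\quad\text{and}\quad Q(\tilde t,y)>\omega^4\ \text{ for all }\tilde t\in[t-\omega,t)\cap[-1,1].$$
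Let $m(t,y)$ be the number of marks in $[-1,t]\times\{y\}$, and set
$$\hat S_0=\{x\in B: m(x)\text{ is odd}\}.$$
The marks on a line are determined by the real roots of the univariate polynomial $Q(\cdot,y)-\omega^4$. Membership in $\hat S_0$ can therefore be decided with $s^{O(1)}$ arithmetic operations and comparisons (Basu et al., 2006).

**Theorem 5.** *There is an absolute constant $C_0$ with the following property. If $\mu$ is $(d,\kappa)$-algebraic, $\omega\le(\kappa s)^{-C_0}$ and $\|\widehat{\mathbf R}-\mathbf R\|\le\omega^{13}$, then*
$$\nu(\hat S_0\,\triangle\,S)\le(\kappa s)^{C_0}\,\omega .$$

**Proof.** By (1), $|g''|\le d^4$ on $B$. Put
$$\tau=2\kappa\omega^2,\qquad\gamma=(4\kappa+d^4)\,\omega,\qquad\tau_1=\tau+\gamma\omega+\tfrac12d^4\omega^2 .$$
Then $\tau_1\lesssim\omega^2$, and $\tau_1<1/\kappa$ if $C_0$ is large enough. By (4),
$$\{Q\le\omega^4\}\subseteq\{|g|\le\tau\}. \tag{7}$$

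Call a line *tangent* if it contains a point with $|g|\le\tau$ and $|g'|<\gamma$. Call it *missed* if it is not tangent and contains a root of $g$ at which $Q>\omega^4$. All other lines are *good*.

*Good lines.* Let $J$ be a component of $\{|g|\le\tau\}$ on a good line. By (A1), it contains neither end of the line. Since $|g'|\ge\gamma$ on $J$, the polynomial $g$ runs monotonically between $-\tau$ and $\tau$ there. So $J$ contains exactly one root, this root is simple, and $|J|\le2\tau/\gamma<\omega$.

On consecutive components, $g'$ has opposite signs. Their distance is therefore at least $2\gamma/d^4>\omega$.

The line is not missed, so each $J$ meets $\{Q\le\omega^4\}$. By (7) and the bounds on lengths and distances, each $J$ contains exactly one mark, and there are no other marks. At a point with $|g|>\tau$, the count $m$ thus equals the number of sign changes of $g$ to its left. Since $g>0$ at $t=-1$, this number is odd exactly when $g<0$. Errors on good lines are therefore confined to $\{|g|\le\tau\}$, which has $\nu$-measure at most $\kappa\tau\lesssim\omega^2$.

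*Tangent lines.* By Taylor's formula, a tangent line contains an interval of length $\omega$ on which $|g|\le\tau_1$. By (A3), on such a line
$$\int_{-1}^1p\,dt\le2\kappa\min p\le\frac{2\kappa}{\omega}\int_{\{|g|\le\tau_1\}}p\,dt .$$
Integrating over $y$ and using (A2), we find that the union of the tangent lines has $\nu$-measure at most $2\kappa^2\tau_1/\omega\lesssim\omega$.

*Missed lines.* A missed line has a root at which
$$Q\,|g'|\,p\ge\omega^4\gamma\min p\ge\frac{\omega^5}{2\kappa}\int_{-1}^1p\,dt .$$
By (5), the union of the missed lines has $\nu$-measure at most $2\kappa\omega^{-5}\int Q\,d\sigma\lesssim\omega$.

Adding the three bounds proves the theorem. ∎

The total mass $\nu(B)$, which may be exponentially large, does not appear in the bound. Lines on which $g$ stays above $\tau$ are classified without any error.

### 3.1 Statistical Guarantees

We use the signed polynomial
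$$r(x)=(-1)^{m(x)}Q(x)$$
as a nonconformity function, so that $\hat S_0=\{r<0\}$. As in Tebjou et al. (2023), we protect the calibration against outliers by discarding the largest scores.

> **Algorithm 1: Tight reach set approximation**
>
> **Input:** $M$ training states, $N$ calibration states, degree $d$, resolution $\omega$, coverage error $\epsilon$. States outside $B$ are replaced by the origin.
>
> **Output:** A membership test for a set $\hat S$.
>
> 1. Compute the Stokes matrix $\widehat{\mathbf R}$ of the empirical measure of the training set.
> 2. Compute $Q$ from (3).
> 3. Let $\alpha$ be the $\lceil\epsilon N/2\rceil$-th largest value of $r$ on the calibration set.
> 4. Return $\hat S=\{x\in B:r(x)\le\alpha\}$.

The algorithm uses $(M+N)s^{O(1)}$ operations.

We assume that the states are drawn i.i.d. from $\mu$. An adversary may then replace up to $\eta M$ training states and up to $\epsilon N/8$ calibration states. The resulting training set must be independent of the original calibration sample.

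**Theorem 6.** *There is an absolute constant $C_1$ such that the following holds for $\epsilon,\delta\in(0,1)$ and $N\ge32\epsilon^{-1}\log(2/\delta)$.*

*(i) For every probability measure $\mu$ on $B$,*
$$\mathbb P\big[\mu(\hat S)\ge1-\epsilon\big]\ge1-\delta .$$

*(ii) Suppose that $\mu$ is $(d,\kappa)$-algebraic, that $\omega=\frac\epsilon8(\kappa s)^{-C_0}$, and that*
$$M\ge(\kappa s)^{C_1}\epsilon^{-26}\log(2/\delta),\qquad\eta\le(\kappa s)^{-C_1}\epsilon^{13}.$$
*Then*
$$\mathbb P\big[\nu(\hat S\setminus S)\le\epsilon\big]\ge1-\delta .$$
*In particular, under uniform sampling, $\operatorname{vol}(\hat S\triangle S)\le2\epsilon\operatorname{vol}(S)$ with probability at least $1-2\delta$.*

**Proof.** (i) Condition on the training set. Let $\alpha^*$ be the smallest number with $\mu\{r\le\alpha^*\}\ge1-\epsilon$. Then $\mu\{r\ge\alpha^*\}\ge\epsilon$. By Chernoff's bound, except with probability $e^{-\epsilon N/32}\le\delta$, at least $3\epsilon N/4$ original calibration scores are at least $\alpha^*$. More than $\epsilon N/2$ of these survive the corruption, so $\alpha\ge\alpha^*$.

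(ii) The matrix $\mathbf R$ has at most $2s^3$ entries. By (1), each is the mean of a function bounded by $s^C$ on $B$. Hoeffding's inequality and a union bound give, with probability at least $1-\delta/2$,
$$\|\widehat{\mathbf R}-\mathbf R\|\le s^{C}\Big(\sqrt{\frac{\log(2/\delta)}{M}}+\eta\Big). \tag{8}$$
For $C_1$ large enough, the right side is at most $\omega^{13}$. Theorem 5 then gives $\nu(\hat S_0\triangle S)\le\epsilon/8$, and hence $\mu\{r>0\}\le\epsilon/8$.

Except with probability $e^{-\epsilon N/24}\le\delta/2$, fewer than $\epsilon N/4$ original calibration scores are positive. Fewer than $3\epsilon N/8$ are positive after the corruption. Thus $\alpha<0$, so $\hat S\subseteq\hat S_0$, and the claim follows. ∎

For the Duffing network of Example 1 with a fixed number of steps, the cost is polynomial in the number of oscillators, in $A$ and in $1/\epsilon$. The algorithm needs neither the force $F$ nor the initial states that produced the observations.

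### 3.2 Avoiding the Algebraic Model

The flow of a differential equation is rarely polynomial. Theorem 5 still applies to analytic flows, because its constants grow only polynomially with the degree when $n$ is fixed.

**Theorem 7.** *Let $f$ be a real-analytic diffeomorphism of $\mathbb R^n$, and let $I$ be a closed ball such that $S=f(I)$ lies in the interior of $B$. Let the density of the initial state be the restriction to $I$ of a positive real-analytic function $p_0$ on $\mathbb R^n$. There are constants $a,A>0$, depending only on $f$, $I$ and $p_0$, such that the following holds.*

*(i) Take $\widehat{\mathbf R}=\mathbf R$ and $\omega=e^{-ad}$. For all sufficiently large even $d$,*
$$\operatorname{vol}(\hat S_0\triangle S)\le e^{-ad/2}.$$

*(ii) Take $M$ i.i.d. training states, $d=2\lceil A\log M\rceil$ and $\omega=M^{-1/27}$. For all sufficiently large $M$, with probability at least $1-1/M$,*
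$$\operatorname{vol}(\hat S_0\triangle S)\le M^{-1/28}.$$

**Proof.** Implied constants in this proof may depend on $f$, $I$ and $p_0$. Let $I$ have center $x_0$ and radius $r_0$, and put
$$G=|f^{-1}-x_0|^2-r_0^2,\qquad\psi=\log\big(p_0(f^{-1})\,|\det Df^{-1}|\big).$$
Both functions extend holomorphically to a complex neighborhood of $B$. Truncating their Chebyshev series gives $G_k,\psi_k\in\mathcal P_k$ with errors $O(e^{-bk})$ in $C^1(B)$, for some $b>0$. Let $S_k=\{x\in B:G_k\le0\}$, and let $\mu_k$ be the probability measure with density proportional to $e^{\psi_k}$ on $S_k$.

The gradient of $G$ does not vanish on the compact set $\{G=0\}$. We can therefore cover a neighborhood of this set by finitely many boxes, on each of which one partial derivative of $G_k$ is bounded away from zero for all large $k$. Hence $\operatorname{vol}\{|G_k|\le\tau\}=O(\tau)$, uniformly in large $k$.

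Moreover, $G_k$ is uniformly positive on the faces, $\psi_k$ is uniformly bounded in $C^1(B)$, and $G_k\psi_k'\in\mathcal P_{2k}$. So $\mu_k$ is $(2k,\kappa)$-algebraic with $\kappa$ independent of $k$. The same volume bound shows that $\operatorname{vol}(S\triangle S_k)$ and the total variation distance between $\mu$ and $\mu_k$ are $O(e^{-bk})$.

Take $d=2k$, and note that $s\le(d+1)^n$. The Stokes matrices of $\mu$ and $\mu_k$ differ by $O(s^Ce^{-bk})$. We apply Theorem 5 to $\mu_k$, whose background density is bounded below uniformly in $k$.

For (i), take $a=b/27$. The difference between the matrices is then below $\omega^{13}$ for large $d$. The error is $O(s^Ce^{-ad}+e^{-bk})$, which is eventually below $e^{-ad/2}$.

For (ii), take $A=1/b$. The bound (8) holds for any measure on $B$. With probability at least $1-1/M$, the empirical matrix is therefore within $(\log M)^{O(1)}M^{-1/2}\le\omega^{13}$ of the Stokes matrix of $\mu_k$. The error is at most $(\log M)^{O(1)}M^{-1/27}$, which is eventually below $M^{-1/28}$. ∎

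## 4. Limits of Robustness

Theorem 6 pays polynomially for $\kappa$, tolerates few training outliers and allows only one inequality. Minimum-volume estimation has none of these restrictions. We now show that they are the price of polynomial running time.

A *weak learner* receives $n$, $\kappa$ and uniform samples from $S$. With probability at least $9/10$, it returns a membership test for a set $\hat S$ such that
$$\mu(\hat S)\ge\tfrac12,\qquad\operatorname{vol}(\hat S)\le2\operatorname{vol}(S).$$
Its running time includes the cost of one membership test. In this section, algorithms read real numbers bit by bit.

We use the following assumption of Cachin et al. (1999), in the form of Kiltz et al. (2010).

**Assumption (Φ-hiding).** There is a constant $K$ with the following property. Let $e$ be a random prime of $3\lambda$ bits, and let $P$ be a product of two distinct random primes of $K\lambda$ bits. In *case 0*, $P$ is independent of $e$. In *case 1*, the first factor of $P$ is conditioned to equal $1$ modulo $e$. No randomized polynomial-time algorithm given $(P,e)$ distinguishes the two cases with non-negligible advantage as $\lambda\to\infty$.

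The reduction encodes a circuit as a union of small cells, in the spirit of De et al. (2015) and Canonne et al. (2020). We work in the box $[-1,2]^n$, an affine copy of $B$. For large $n$ and $L\ge n^3$, put
$$\rho(x)=L\sum_{i=1}^nx_i^2(1-x_i)^2 .$$
Every point with $\rho\le2$ lies in a ball $V_z=\{|x-z|^2\le8/L\}$ with $z\in\{0,1\}^n$. On $V_z$, writing $\mathsf D=(x-z)\cdot\nabla$, we have
$$\rho=\big(1+O(L^{-1/2})\big)L|x-z|^2,\qquad \mathsf D\rho\ge\rho .\tag{9}$$
So $\{\rho\le1\}$ consists of $2^n$ congruent, nearly spherical cells $K_z$. Each cell can be sampled in polynomial time by rejection from a ball.

Consider a NAND circuit with $n$ wires, including its inputs. Let $Y\subseteq\{0,1\}^n$ be the set of wire values of its accepting computations. Let $Y_0$ be either empty or the set of all $z\in Y$ that start with a given string $b$. Assume that $Y_1=Y\setminus Y_0$ is nonempty, and put $U=\bigcup_{z\in Y_1}K_z$.

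**Lemma 8.** *The following statements hold with $\kappa=L^C$.*

*(i) $U=\{g\le0\}$, where $g$ is the maximum of two quartic polynomials, is bounded by $1$ in absolute value, and satisfies (A1) and (A2) for uniform sampling.*

*(ii) There is a set $S\subseteq U$ whose uniform measure is $(8,\kappa)$-algebraic and for which $\operatorname{vol}(U\setminus S)\le Cn^2L^{-1}\operatorname{vol}(U)$.*

**Proof.** We first record a volume estimate. Suppose that $\mathsf D\phi\ge1/2$ on a shell $V_z\cap\{a_1\le\rho\le a_2\}$ with $a_2\le1+1/n$. On each ray from $z$, the part of the shell where $|\phi|\le\tau$ is an interval of logarithmic length at most $4\tau$. By (9), it lies within $1+1/n$ times the radius of $K_z$ on that ray. Polar coordinates give
$$\operatorname{vol}\big(\text{shell}\cap\{|\phi|\le\tau\}\big)\le11n\tau\operatorname{vol}(K_z). \tag{10}$$

Define
$$W=(x_{\rm out}-1)^2+\sum_{\text{gates }(i,j)\to k}(x_k-1+x_ix_j)^2,\qquad H=3\sum_{i\le|b|}(x_i-b_i)^2,$$
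and take $H\equiv2$ instead if no string is given. On each $V_z$ we have $0\le H\le4n$ and $|\mathsf DH|\le1$. In addition:

- if $z\notin Y$, then $W\ge3/4$;
- if $z\in Y$, then $W$ and $|\mathsf DW|$ are at most $Cn/L$;
- if $z\in Y_0$, then $H\le24/L$;
- if $z\in Y_1$, then $H\ge2$.

(i) Let $g=\max(\rho-1,\ 6nW-H+1)$. The second polynomial is at most $-1/2$ on $V_z$ for $z\in Y_1$, and at least $1/2$ on every other $V_z$. So $U=\{g\le0\}$. For $\tau\le1/n$, the set $\{|g|\le\tau\}$ consists of the shells $|\rho-1|\le\tau$ around $Y_1$. By (10), its volume is at most $11n\tau\operatorname{vol}(U)$.

(ii) Let $G=\rho+2W$, and put
$$g=(G-1)(G-1+H)+1/L,\qquad S=\{g\le0\}.$$
If $g\le1/(2L)$, then $G<1$ and $H^2/4\ge1/(2L)$. These two inequalities force $x\in U$.

On $U$ we have $G-1+H\ge1$, so $g\le-1/L$ wherever $G\le1-2/L$. Consequently, both $U\setminus S$ and $\{|g|\le1/(2L)\}$ lie in the shells $1-Cn/L\le\rho\le1$ around $Y_1$. Applying (10) to $\rho-1$ bounds $\operatorname{vol}(U\setminus S)$. On these shells,
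$$\mathsf Dg=(2G-2+H)\,\mathsf DG+(G-1)\,\mathsf DH\ge\tfrac12 .$$
So (10) gives $\operatorname{vol}\{|g|\le\tau\}\le22n\tau\operatorname{vol}(S)$ for $\tau\le1/(2L)$.

In both parts, $g\ge1$ on the faces of the box and $|g|\le L^C$ throughout. Dividing $g$ by its maximum absolute value completes the proof. ∎

**Theorem 9.** *Under the Φ-hiding assumption, there is no weak learner of any of the following kinds:*

*(a) one for $(8,\kappa)$-algebraic uniform measures that runs in time $n^{O(1)}\kappa^{o(1)}$;*

*(b) one for the same class that runs in time $(n\kappa)^{O(1)}$ and tolerates a fraction $n^{-O(1)}\kappa^{-o(1)}$ of outliers;*

*(c) one that runs in time $(n\kappa)^{O(1)}$ when $g$ in Definition 1 is allowed to be the maximum of two quartic polynomials.*

**Proof.** Suppose that such a learner exists. Take $L=n^A$ for a sufficiently large constant $A$, and run the learner on $M=n^{O(1)}$ uniform samples from $U$.

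For (c), this is a valid input by Lemma 8(i). For (a), Lemma 8(ii) and the choice of $A$ ensure that all samples lie in $S$ with probability $1-o(1)$. For (b), the fraction of samples outside $S$ is within the learner's tolerance with probability $1-o(1)$. In each situation, with probability at least $9/10-o(1)$,
$$\operatorname{vol}(\hat S\cap U)\ge\big(\tfrac12-o(1)\big)\operatorname{vol}(U),\qquad\operatorname{vol}(\hat S)\le2\operatorname{vol}(U). \tag{11}$$

*The set of exponents.* Given $(P,e)$, draw a random prime $q$ of $2\lambda$ bits. Let $E$ be the set of primes of $3\lambda$ bits that are congruent to $e$ modulo $q$. This residue class contains at most $2^\lambda+1$ integers of $3\lambda$ bits.

The classes with fewer than $2^\lambda/\lambda^2$ such primes contain at most $2^{3\lambda}/\lambda^2$ primes in total. By the prime number theorem, $|E|\ge2^\lambda/\lambda^2$ with probability $1-o(1)$. We can then sample from $E$ by rejection.

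Only $O(1)$ primes of $3\lambda$ bits divide the order $\varphi(P)$ of $\mathbb Z_P^*$. Each of them, other than $e$, is congruent to $e$ for at most one choice of $q$. With probability $1-o(1)$, no element of $E$ divides $\varphi(P)$ in case 0, and only $e$ does so in case 1. We assume these events below.

*The sample.* We use a device of Gennaro et al. (1999). Draw $e_1,\dots,e_M$ independently and uniformly from $E$, and draw $a$ uniformly from $\mathbb Z_P^*$. With $\pi=\prod_ie_i$, compute modulo $P$
$$w=a^{\pi},\qquad v=w^e,\qquad w_i=a^{e\pi/e_i}.$$
Then $w_i^{e_i}=v$ for every $i$.

Build a circuit that accepts a pair $(\tilde e,\tilde w)$ exactly when $\tilde e\in E$, $0\le\tilde w<P$ and $\tilde w^{\tilde e}\equiv v \pmod P$. It has $n=\lambda^{O(1)}$ wires, the first of which hold $\tilde e$, and it depends only on $(P,q,e\bmod q,v)$.

For each pair $(e_i,w_i)$, compute its wire values $z$ and draw a uniform point of $K_z$. Give these $M$ points to the learner. In the same way, draw a test point $x^*$ from the cell of $(e,w)$. The distinguisher reports whether $x^*\in\hat S$.

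*Case 0.* Take $Y_0=\emptyset$. Given $(P,q,e\bmod q)$, the prime $e$ is uniform on $E$. Every exponent in $E$ permutes $\mathbb Z_P^*$, so $v$ is uniform and independent of $(e,e_1,\dots,e_M)$. Each exponent also has exactly one root of $v$. Given the circuit, the training points and $x^*$ are therefore i.i.d. uniform on $U$. By (11),
$$\mathbb P[x^*\in\hat S]\ge\tfrac9{20}-o(1).$$

*Case 1.* Let $Y_0$ consist of the accepting computations with $\tilde e=e$. Condition on the event that all $e_i$ differ from $e$, which has probability $1-o(1)$. Then $w$ is uniform on $\mathbb Z_P^*$ and independent of the $e_i$.

Given the circuit and $e$, the training points are i.i.d. uniform on $U$, which has at most $2^\lambda$ cells. Independently, $w$ is uniform among the $e$-th roots of $v$. There are at least $e\ge2^{3\lambda-1}$ such roots, because $e$ divides $\varphi(P)$. So $x^*$ is uniform on a union of at least $2^{3\lambda-1}$ cells. By the volume bound in (11),
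$$\mathbb P[x^*\in\hat S]\le\tfrac1{10}+o(1).$$

The distinguisher runs in polynomial time and has constant advantage, which contradicts the assumption. ∎

## 5. Conclusion

We have shown that a reach set defined by one well-conditioned polynomial inequality of fixed degree can be approximated in relative volume, from reachable states alone, in time polynomial in the dimension. The boundary Christoffel polynomial finds most of the boundary and cannot be small where the defining polynomial is large. A crossing count then recovers the set, while conformal calibration preserves coverage when the model is wrong. Under the Φ-hiding assumption, the dependence on the condition number and the outlier fraction are optimal up to their exponents.

The exponents in Theorem 6 are large and have not been optimized, and we have not tested the method numerically. The output is a membership test, and it remains open whether an equally tight single polynomial sublevel set can be computed in polynomial time. Finally, the hard instances have exponentially many components, so efficient algorithms for well-connected sets defined by several inequalities are not excluded.
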